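# On the Power of Fading Memory Filters in Closed Loop

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liquid state machines can approximate all time invariant filters with fading memory, and it has been suggested that an organism needs no other computations. An organism, however, acts on a body whose response it senses. We analyze what such filters achieve in this closed loop, for smooth finite-dimensional bodies that are affine in the motor command.

We first exhibit a topological obstruction. It implies, for example, that no fading memory filter robustly balances an inverted pendulum from its angular velocity. We then prove that this is the only obstruction to robust semiglobal practical stabilization, provided that the body is observable, stabilizable and responsive (one sensor reacts to one motor command with a fixed relative degree), and that its rest states form a regular manifold diffeomorphic to a Euclidean space. For controllable and observable linear bodies, a single parity condition decides global exponential stabilizability. It is strictly weaker than the parity interlacing property that linear filters require.

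The mechanism is that a filter can store data in its own movements. Given a start signal or a pacemaker, a fading memory filter acting on any responsive body can emulate any Lipschitz controller with bounded state, for as long as the body stays in a prescribed bounded region.

## 1 Introduction

Maass and Markram [1] proved that liquid state machines (LSMs) [2] are universal for time invariant filters with fading memory. Their argument builds on [3], and corresponding theorems are now known for echo state networks [4,5]. The significance of these theorems depends on what such filters are good for. In Remark 3.2 of [1] it is suggested that they include every computation on which survival depends.

Approximation theory cannot decide this, since it treats the input as given, whereas much of the input of an organism results from its own output. On one hand, a task as basic as standing upright may then require a controller whose memory does not fade. On the other hand, a filter might recover what it has forgotten by sensing its earlier actions. We show in this article that both effects occur, and we determine their net result for a large class of stabilization tasks.

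We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the supremum norm of a function, and $B_R=\{|x|\le R\}$. Let $U_K$ be the set of functions $\varphi:(-\infty,0]\to\mathbb R^p$ that are bounded by $K$ and $K$-Lipschitz. It is compact with respect to uniform convergence on bounded intervals. A *fading memory filter* is a map $F:\bigcup_K U_K\to\mathbb R^m$ that is continuous on each $U_K$. Its response to a signal $y(\cdot)$ at time $t$ is $F(y_t)$, where $y_t(t')=y(t+t')$. Thus all our filters are time invariant.

Theorem 3.1 of [1] states that such an $F$ can be approximated uniformly on $U_K$ by LSMs, i.e., by finitely many basis filters followed by a memoryless readout. The basis filters may come from any class of fading memory filters that separates the points of $U_K$. The readouts may come from any class that approximates all continuous functions on compact sets. We take the readouts to be continuous.

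A *body*, which may include parts of the environment, is a system

$$\dot x=f(x)+G(x)u,\qquad y=h(x),\tag{1}$$

with state $x\in\mathbb R^n$, motor command $u\in\mathbb R^m$ and sensory signal $y\in\mathbb R^p$. The maps $f,G,h$ are smooth, and $G(x)$ has rank $m$. The loop is closed by setting $u(t)=F(y_t)$. The filter receives no copy of its own output.

Informally, a body is *responsive* if some action always has a perceptible effect. Formally, we require that for some $r\ge1$ the first $r-1$ time derivatives of the coordinate $y^1$ along (1) depend only on $x$, while

$$\frac{d^r y^1}{dt^r}=a(x)+b(x)u,\qquad b^1(x)\ne0\ \text{ for all }x.\tag{2}$$

Superscripts denote coordinates, which may be renumbered. An example is any mechanical system with a joint that is driven by a torque and reports its angle or its velocity.

In section 2 we define stabilization by a filter, and in section 3 we derive a necessary condition for it. This condition involves only the response of the filter to *constant* inputs. In section 4 we show that a responsive body can serve as a memory of any finite dimension. The filter adds to its command a small tremor that encodes its internal state, and reads this state back from the sensors. Since the filter has no clock, the tremor has to be driven by some motion, and it stops when everything is at rest. Our main result, Theorem 5.1, shows that under the assumptions listed in the abstract the necessary condition of section 3 is exactly what one needs to get past these states of rest. Section 6 gives a global and exponential version for linear bodies.

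The closest result in neural computation is that of Maass, Joshi and Sontag [6]. They overcome fading memory by wiring readouts back into the circuit, so that the resulting device no longer has fading memory. Here the device remains a fading memory filter, and its only feedback path is the body that it has to control at the same time. The general idea of using the world as a memory appears in [7], and in [8] for agents with dedicated external memory bits.

The closest result in control theory is that of Youla, Bongiorno and Lu [9]. A linear system can be stabilized by a stable *linear* controller if and only if it has the parity interlacing property: an even number of real poles lies between any two blocking zeros in $[0,\infty]$. Recent design methods still start from this property [10]. It can be circumvented with an external clock [11,12], and Coron [13] uses time-varying feedback to stabilize general observable systems. Feedback of delayed outputs is known to stabilize classes of minimum phase systems [14]. We know of no earlier characterization for nonlinear time invariant filters.

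Our obstruction extends to fading memory filters the classical index condition for stability [15,16], and it is related to the odd number limitation of delayed feedback [17,18]. The special role of states of rest has a precedent in the Bebutov–Kakutani theorem [19], where fixed points are the only obstacle to representing a flow by one scalar signal.

## 2 Liquid State Machines Inherit the Closed Loop Behavior of Filters

A controller should recover from whatever has happened to it before, and it should tolerate some noise. The following definition contains both requirements.

**Definition 2.1** *A $\delta$-solution for $F$ on $[0,t_1]$, $t_1\ge0$, is a trajectory of (1) with bounded measurable input such that $|u(t)-F(y_t)|\le\delta$ for all $t\in[0,t_1]$. For $t\le0$ the signal $y$ is given by a past $\varphi\in\bigcup_KU_K$ with $\varphi(0)=h(x(0))$.*

*Let $0<\rho<R$. The filter $F$ steers $B_R$ into $B_\rho$ if there is a constant $M$ with the following property. For every $K$ there are $D,T,\delta>0$ such that all $\delta$-solutions with $|x(0)|\le R$ and past in $U_K$ satisfy*

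$$|x(t)|,|u(t)|\le D\quad(t\ge0),\qquad |x(t)|\le\rho,\ \ |u(t)|\le M\quad(t\ge T).\tag{3}$$

*The body can be balanced with fading memory if for all $0<\rho<R$ some fading memory filter steers $B_R$ into $B_\rho$.*

The filters that we construct are Lipschitz in the supremum norm, so that existence of solutions poses no problem.

**Theorem 2.1** *Let $F$ steer $B_R$ into $B_\rho$, and let $D,T,\delta$ belong to $K$. Then there is some $\bar K\ge K$ with the following property. If a fading memory filter $\tilde F$ is within $\delta/2$ of $F$ on $U_{\bar K}$, then all $\delta/2$-solutions for $\tilde F$ with $|x(0)|\le R$ and past in $U_K$ satisfy (3) and $y_t\in U_{\bar K}$. In particular this holds for some LSM $\tilde F$.*

**Proof of Theorem 2.1:** Let $\bar K\ge K$ bound $|h|$ and $|\nabla h\,(f+Gu)|$ for $|x|,|u|\le D+\delta+1$. Given a solution on $[0,t_1]$, let $t_0$ be the last time with $y_{t_0}\in U_{\bar K}$. Up to time $t_0$ it is a $\delta$-solution for $F$, so that (3) holds. If $t_0<t_1$, the continuity of $x(t)$ and $\tilde F(y_t)$ gives $|x|,|u|\le D+\delta+1$ for some further time. Then $y_t\in U_{\bar K}$ beyond $t_0$, a contradiction. □

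## 3 A Topological Obstruction to Real-Time Control

For a continuous map $\kappa:\mathbb R^p\to\mathbb R^m$ we set $f_\kappa(x)=f(x)+G(x)\kappa(h(x))$. We call $\kappa$ *admissible for* $(\rho,R)$ if $f_\kappa$ has no zero with $\rho<|x|\le R$, and the Brouwer degree of $-f_\kappa$ on $B_R$ is $1$. Note that $\kappa$ is not required to stabilize the body.

**Theorem 3.1** *Assume that a fading memory filter $F$ steers $B_R$ into $B_\rho$. Let $\kappa(c)$ be its response to the constant input $c$. Then $\kappa$ is admissible for $(\rho,R)$.*

**Remark 3.2** Consider the pendulum $\ddot\vartheta=\sin\vartheta+u$ with $y=\dot\vartheta$, and let $\rho<\pi/2$. All zeros of $f_\kappa$ have $y=0$, so one can deform $\kappa$ into the constant $\kappa(0)$ without moving them. Then $B_\rho$ contains at most one zero, and this zero is a saddle. The degree is $0$ or $-1$, so no $\kappa$ is admissible. Thus no LSM without internal feedback, however large, balances this body.

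**Proof of Theorem 3.1:** Let $K$ bound $|h|$ and $|\nabla h\,(f+Gu)|$ for $|x|\le R$, $|u|\le M$. Let $D,T,\delta$ and $\bar K$ belong to $3K$, as in Theorem 2.1. By the Stone–Weierstrass Theorem there is a filter $\tilde F$ within $\delta/2$ of $F$ on $U_{\bar K}$ that is a Lipschitz function of finitely many delayed values of its input. Let $\ell>0$ be a Lipschitz constant, let $L>0$ bound the delays, and let $\tilde\kappa$ be the response of $\tilde F$ to constants.

No convex combination of $f_\kappa$ and $f_{\tilde\kappa}$ has a zero with $\rho<|x|\le R$, since such a zero would be a constant $\delta$-solution that violates (3). Hence it remains to show that $\deg(-f_{\tilde\kappa},B_R)=1$.

Let $\mathcal V$ be the set of $\bar K$-Lipschitz functions $\psi:[-L,0]\to\mathbb R^p$ with $\psi(0)=0$. Let $\mathcal V_0$ consist of those that are $K$-Lipschitz and bounded by $2K$. The set

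$$W=\{(x,\psi)\in\mathbb R^n\times\mathcal V:\ |x|<R,\ \operatorname{dist}(\psi,\mathcal V_0)<\delta/(2\ell)\}$$

is convex and relatively open in the compact convex set $\Omega=B_{D+1}\times\mathcal V$.

For $(x,\psi)\in\overline W$ we solve the delay equation given by $u=\tilde F(y_t)$, with initial state $x$ and past $h(x)+\psi$. Replace $\psi$ by a nearest element of $\mathcal V_0$, continued as a constant before time $-L$. This turns the same trajectory into a $\delta/2$-solution for $\tilde F$ with past in $U_{3K}$. By Theorem 2.1 it exists forever and satisfies (3). Therefore

$$\Phi_\tau(x,\psi)=(x(\tau),\psi_\tau),\qquad \psi_\tau(t)=y(\tau+t)-y(\tau),$$

maps $\overline W$ into $\Omega$, continuously in $(\tau,x,\psi)$. For $\tau\ge T+L$ its image lies in $B_\rho\times\mathcal V_0\subset W$.

We use the fixed point index on $\Omega$ (see [20]). For large $\tau$ the index of $\Phi_\tau$ on $W$ is $1$, because $\Phi_\tau$ can be deformed to a constant within the convex set $W$. A fixed point of $\Phi_\tau$ is also fixed by $\Phi_{2\tau},\Phi_{3\tau},\dots$, and so it never lies on the boundary of $W$. By homotopy invariance the index is $1$ for every $\tau>0$.

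Now let $\tau$ be small, and consider the homotopy $(x(\tau),\lambda\psi_\tau)$ for $\lambda\in[0,1]$. At a fixed point we have $x(\tau)=x$. Hence $|\psi(t)|\le\bar K\tau$ for $t\ge-\tau$, and $\psi(t)=\lambda\psi(t+\tau)$ for $t<-\tau$. It follows that $\|\psi\|\le\bar K\tau$. For any initial condition with this bound one has, uniformly,

$$\frac{x(\tau)-x}{\tau}=f_{\tilde\kappa}(x)+O(\tau).\tag{4}$$

Since $f_{\tilde\kappa}\neq0$ for $|x|=R$ and $0\in\mathcal V_0$, the homotopy has no fixed point on the boundary of $W$.

For $\lambda=0$ the image lies in $\mathbb R^n\times\{0\}$. By the reduction property the index then equals the degree of $x\mapsto x-x(\tau)$ on $B_R$, computed with $\psi=0$. By (4) this is $\deg(-f_{\tilde\kappa},B_R)$. □

## 4 Real-Time Computing through a Body

A *controller* is a system

$$\dot z=g(z,y),\qquad u=k(z),\qquad z\in Z=[-1,1]^d,$$

where $g$ and $k$ are Lipschitz, and $z^lg^l(z,y)\le0$ whenever $|z^l|=1$. It may have several attractors or be chaotic, so its memory need not fade. In this section $y$ may contain, besides $h(x)$, external inputs with a given bound and a given Lipschitz constant.

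We write $\operatorname{osc}(w;I)$ for the diameter of the set $w(I)$, and $[a]$ for $\min(1,\max(a,0))$. The *start signal* is $s(t)=[t]$. A *pacemaker* is a shift invariant family of uniformly bounded and uniformly Lipschitz signals $s$ such that $\inf_s\operatorname{osc}(s;[0,\tau])>0$ for every $\tau>0$.

An example of a pacemaker is the family of postsynaptic potentials $\sum_{t_i\le t}(t-t_i)e^{-(t-t_i)}$ of all spike trains whose interspike intervals lie between two given positive numbers. Indeed this family is compact, and none of its members is constant on an interval.

**Theorem 4.1** *Fix a responsive body, a controller, a state $z_0\in Z$, a ball $X\subset\mathbb R^n$ and $\varepsilon>0$. Assume that besides $y$ the filter receives a signal $s$, which is either the start signal or an arbitrary member of a given pacemaker.*

*Then there exist a fading memory filter $F$, some $\delta>0$ and some $t_0\le\varepsilon$ with the following property. For every $\delta$-solution that stays in $X$, of any duration and with any past of $y$, there is a continuously differentiable function $z(\cdot)$ with values in $Z$ such that*

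$$|u-k(z)|\le\varepsilon\quad(t\ge0),\qquad |\dot z-g(z,y)|\le\varepsilon\quad(t\ge t_0).\tag{5}$$

*In the case of the start signal, $|z(t)-z_0|\le\varepsilon$ for $0\le t\le t_0$.*

**Remark 4.2** The start signal is constant after time 1, so the filter eventually forgets that it was ever given. Nevertheless the emulation continues. One motor channel and one sensory channel carry all $d$ variables, and the body need not be observable or stable. Since the filter $F$ will be bounded, any LSM that approximates it closely enough has the same property for pasts in a given $U_K$.

**Proof of Theorem 4.1:** The following lemma says that a moving message $w(\cdot)$ can be sent through the body by an arbitrarily small change of the motor command. Here $e_1$ is the first unit vector.

**Lemma 4.3** *Fix a responsive body, a ball $X$, a box $P$ in some Euclidean space, a Lipschitz map $k:P\to\mathbb R^m$, numbers $L,\varepsilon,\gamma>0$, and $0<\tau\le\varepsilon/(4L)$. Then there exist a Lipschitz function $c$ and some $\delta>0$ with $|c|,\delta\le\min(\varepsilon,1)$, points $w_1,\dots,w_N\in P$, and Lipschitz maps $q_i:C([-2\tau,0],\mathbb R^p)\to[0,1]$ with the following property.*

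*Assume that on $[t-2\tau,t]$ the body stays in $X$, that $w(\cdot)$ is $L$-Lipschitz with values in $P$, and that $|u-k(w)-c(w)e_1|\le\delta$. Then*

*i) $q_i(y_t)>0$ implies $|w(t)-w_i|\le\varepsilon$;*

*ii) $\operatorname{osc}(w;[t-\tau,t])\ge\gamma$ implies $q_i(y_t)=1$ for some $i$.*

The proof of Lemma 4.3 is in the Appendix.

We may assume that $\varepsilon\le1/12$. In the case of the start signal we first add to the controller two variables $\zeta\in[-1,1]^2\subset\mathbb C$, with initial value $1/2$ and dynamics

$$\dot\zeta=\mathrm i\zeta+(1-2|\zeta|_2)\zeta.$$

Here $|\cdot|_2$ is the Euclidean norm. The result is again a controller. Under perturbations of size at most $1/12$ the annulus $1/4\le|\zeta|_2\le3/4$ is invariant, and the angular velocity in it lies between $1/2$ and $3/2$. Hence $\zeta$ has oscillation at least $\tau/15$ on any time interval of length $\tau\le1$.

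Let $\Gamma\ge1$ be a Lipschitz constant of $g$. By the boundary condition on $g$, the map $\hat g(z,y)=z+g(z,y)/\Gamma$ takes its values in $Z$. We will generate $z$ by an equation $\dot z=\Gamma(\Psi-z)$ with $\Psi\in Z$. So for $t\ge0$, as long as $x\in X$ and $|u|\le\|k\|+2$, the message $w=(z,y,s)$ lies in a fixed box $P=Z\times P'$ and has a fixed Lipschitz constant $L\ge2\Gamma$.

Apply Lemma 4.3 with accuracy $\varepsilon'=\varepsilon/(2\Gamma)$ and $\tau=\varepsilon'/(4L)$. For a pacemaker, let $\gamma$ be a lower bound for its oscillation in time $\tau$, and set $\beta=1$. For the start signal, set $\gamma=\tau/30$ and $\beta(t)=[s(t)/(2\tau)]$. Let $z_i$ be the first component of $w_i$, for $1\le i\le N$, and define

$$\Psi(t)=z_0+\beta(t)\,\frac{\sum_i q_i(y_t)\,\big(\hat g(z_i,y(t))-z_0\big)}{\max\big(1,\sum_iq_i(y_t)\big)},\qquad z(t)=\int_{-\infty}^t\Gamma e^{-\Gamma(t-t')}\Psi(t')\,dt'.$$

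Both lie in $Z$, for any input. The output of $F$ is $k(z)+c(z,y,s)e_1$. This is a time invariant filter with fading memory, and the first inequality of (5) holds.

Put $t_0=2\tau$. If $t\ge t_0$ and

$$\operatorname{osc}(w;[t-\tau,t])\ge\gamma,\tag{6}$$

then by Lemma 4.3 the value $\Psi(t)$ is an average of values $\hat g(z_i,y(t))$ with $|z_i-z(t)|\le\varepsilon'$. Consequently

$$|\dot z-g(z,y)|=\Gamma\,|\Psi-\hat g(z,y)|\le2\Gamma\varepsilon'=\varepsilon.$$

For a pacemaker (6) always holds, and we are done.

For the start signal we have $z(0)=z_0$, and $|z(t)-z_0|\le4\Gamma\tau\le\varepsilon$ up to time $t_0$. The motion of $s$ gives (6) on $[t_0,1]$. If (6) holds up to some time $t\ge1$, then $\zeta$ has oscillation at least $2\gamma$ on $[t-\tau,t]$. By continuity (6) then holds somewhat longer. Since (6) is a closed condition, it never fails. □

## 5 Real-Time Control of Nonlinear Bodies

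We now ask what a filter can do without any additional signal. We call a body *observable* if two trajectories coincide whenever they have the same continuous input and the same output on an interval of positive length. We call it *stabilizable* if there is a smooth state feedback $\alpha$ for which the origin is a globally asymptotically stable equilibrium of $f+G\alpha$.

Let $E$ be the closed set of *rest states*, i.e., of all $x$ with $f(x)+G(x)u=0$ for some $u$. This $u$ is unique and depends continuously on $x$. We denote it by $u_E(x)$. We call $E$ *regular* if $0$ is a regular value of $(x,u)\mapsto f(x)+G(x)u$. In that case $E$ is a smooth manifold of dimension $m$. It is regular and diffeomorphic to $\mathbb R^m$ for all controllable linear bodies, and for all fully actuated mechanical systems with configuration space $\mathbb R^m$.

**Theorem 5.1** *Assume that the body is responsive, observable and stabilizable.*

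*a) Let $E$ be regular and diffeomorphic to $\mathbb R^m$. Then the body can be balanced with fading memory if and only if for all $0<\rho<R$ there is an admissible map $\kappa$.*

*b) If $h$ is injective on $E$, the body can be balanced with fading memory, whatever the shape of $E$.*

*c) If the filter also receives a signal from a given pacemaker, the body can always be balanced with fading memory.*

**Remark 5.2** Part a) reduces a question about all fading memory filters to a static question in finite dimensions. Part c) gives a computational role to tonic firing that carries no information about the body. The body $\ddot\vartheta=\vartheta+u$, $y=\dot\vartheta$ cannot be balanced with fading memory, by the argument of Remark 3.2. It can be balanced as soon as the filter also receives the postsynaptic potential caused by one tonically firing neuron.

**Proof of Theorem 5.1:** Necessity in a) is Theorem 3.1. We prove sufficiency in a) together with b), and treat c) at the end.

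Fix $0<\rho<R$. By the converse Lyapunov theorem [21] there is a smooth, proper, positive definite function $V$ with $\nabla V\,(f+G\alpha)<0$ for $x\ne0$. We choose:

- levels $0<l\le l'$ with $\{V\le2l\}\subset B_\rho$ and $B_R\subset\{V\le l'\}$;
- a ball $X$ that contains $\{V\le l'+l\}$ in its interior;
- a number $\eta\in(0,1)$ such that

$$\nabla V\,(f+Gu)\le-\eta\quad\text{whenever } x\in X,\ V(x)\ge2l,\ |u-\alpha(x)|\le4\eta.\tag{7}$$

The hypotheses of a) and b) enter only through the following lemma, which is proved in the Appendix.

**Lemma 5.3** *There are a cube $Q=[-M_0,M_0]^m$ and continuous maps $\kappa$ and $\Theta:[0,1]\times X\to Q$ such that*

$$\Theta(0,x)=\kappa(h(x)),\qquad\Theta(1,x)=\alpha(x),$$

*and $\Theta(\lambda,x)\ne u_E(x)$ for all $\lambda$ and all $x\in E\cap X$ with $V(x)\ge l$.*

The filter will aim at the command $\Theta(\lambda,x)$, where $\lambda$ measures recent motion. If there is motion, the tremor reveals the past commands, and hence also $x$. If there is none, the filter needs to know only $h(x)$. The last property of $\Theta$ prevents the loop from coming to rest in a wrong place.

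Consider trajectories in $X$ with $|u|\le M_0+1$. Choose $\tau_0>0$ so small that $V$ changes along them by less than $l$ in time $6\tau_0$. Let $L_\alpha$ be a common Lipschitz constant of the functions $\alpha(x(t))$. Choose $\Gamma$ with

$$2M_0e^{-\Gamma\tau_0}\le\eta,\qquad L_\alpha/\Gamma\le\eta.\tag{8}$$

Finally, let $L\ge2\Gamma M_0$ be a common Lipschitz constant of the outputs $y(t)$. Below, $v(\cdot)$ is always an $L$-Lipschitz function with values in $Q$, and the message is $w=(v,y)$.

**Lemma 5.4** *There is some $\theta\in(0,\eta]$ with the following property. Assume that on an interval $I$ of length $\tau_0$ the body stays in $X\cap\{V\ge l\}$, that $\lambda:I\to[0,1]$ is $1/\tau_0$-Lipschitz, and that*

$$|u-v|\le\theta,\qquad|\dot v/\Gamma+v-\Theta(\lambda,x)|\le\theta.$$

*Then $\operatorname{osc}(w;I)\ge2\theta$.*

**Proof of Lemma 5.4:** Otherwise there are counterexamples with $\theta\to0$. By the Arzelà–Ascoli Theorem a subsequence of $(x,v,\lambda)$ converges uniformly. In the limit $v$ and $y$ are constant, and $x$ is a trajectory with input $v$. Observability, applied to $x$ and its small time shifts, shows that $x$ is constant. Thus $x\in E$, $v=u_E(x)$ and $V(x)\ge l$.

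Integrate the second inequality over any subinterval and pass to the limit. This gives $\Theta(\lambda(t),x)=v$ on $I$, contrary to Lemma 5.3. □

With this $\theta$ we define

$$\lambda(t)=\frac1{\tau_0}\int_{t-\tau_0}^t\Big[\frac{\operatorname{osc}(w;[t'-2\tau_0,t'])}{\theta}-1\Big]\,dt',$$

where the outer square brackets again denote clipping to $[0,1]$. This function is $1/\tau_0$-Lipschitz. Its value at $t$ depends continuously on the restriction of $w$ to $[t-3\tau_0,t]$, and is $0$ if this restriction is constant. Furthermore

$$\operatorname{osc}(w;[t-2\tau_0,t-\tau_0])\ge2\theta\quad\Longrightarrow\quad\lambda(t)=1.\tag{9}$$

Given a function $c$ and a number $\delta$, a *segment* is a pair $(x,v)$ on $[-3\tau_0,0]$, where $x$ is a trajectory in $X$ whose input satisfies $|u-v-c(w)e_1|\le\delta$. Its *target* is $\Theta(\lambda(0),x(0))$. The next lemma states that the target can be read from the sensors alone.

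**Lemma 5.5** *There exist a Lipschitz function $c$ and some $\delta>0$ with $|c|,\delta\le\theta/2$, and a Lipschitz map $\Psi:C([-3\tau_0,0],\mathbb R^p)\to Q$, such that for every segment the value $\Psi(y)$ is within $\theta$ of the target.*

**Proof of Lemma 5.5:** For integers $j\ge2/\theta$ apply Lemma 4.3 with $k(v,y)=v$, accuracy $1/j$, $\tau_j=1/(4Lj)$ and $\gamma_j=\tau_j/j$. Choose $\mu_j\in(0,1/j)$ such that the resulting maps $q_i$ change by less than 1 when their argument changes by at most $\mu_j$.

We claim that for some $j$, any two segments with $\|y-y'\|\le\mu_j$ have targets within $\theta$ of each other. Otherwise take a violating pair for each $j$. A subsequence converges uniformly to trajectories $x,x'$ with inputs $v,v'$ and the same output, whose targets differ by at least $\theta$.

*Case 1: $v=v'$.* Then $x=x'$ by observability, and the targets agree.

*Case 2: $v(t)\ne v'(t)$ at some interior time $t$.* On an interval $I$ around $t$ we have $|w_j-w_j'|>2/j$ for large $j$. Suppose that one of these two messages had oscillation at least $\gamma_j$ on $[t'-\tau_j,t']$ for some $t'\in I$. Then at time $t'$ some $q_i$ would be 1 for this segment, and hence positive for the other. Both messages would be within $1/j$ of the same point, which is impossible.

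So both messages have oscillation at most $(|I|/\tau_j+1)\gamma_j$ on $I$, and this tends to 0. We have shown that $w$ and $w'$ are locally constant wherever $v\ne v'$. The set of interior times at which $v-v'$ equals $v(t)-v'(t)$ is therefore open and closed. Hence $w$ and $w'$ are constant throughout, and both targets equal $\kappa(y(0))$.

Both cases are contradictory, which proves the claim. For the resulting $j$ put $\Lambda=2M_0/\mu_j$. Following McShane [22], define each coordinate of $\Psi(\varphi)$ as the infimum over all segments $\sigma$ of the corresponding coordinate of the target of $\sigma$ plus $\Lambda\|\varphi-y_\sigma\|$. This map is $\Lambda$-Lipschitz. On the output of a segment, each coordinate lies between that of the target minus $\theta$ and that of the target. Finally clip $\Psi$ to $Q$. □

We now define the filter by

$$v(t)=\int_{-\infty}^t\Gamma e^{-\Gamma(t-t')}\Psi(y_{t'})\,dt',\qquad F(y_t)=v(t)+c(v(t),y(t))e_1.$$

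It has fading memory. For every past, $v$ is $L$-Lipschitz with values in $Q$, and every $\delta$-solution satisfies $|u-v|\le\theta$.

Consider a $\delta$-solution with $|x(0)|\le R$, as long as it stays in $X$. Up to time $6\tau_0$ we have $V<l'+l$. For $t\ge3\tau_0$, Lemma 5.5 gives

$$|\dot v/\Gamma+v-\Theta(\lambda,x)|\le\theta.$$

Let $t\ge6\tau_0$ and $V(x(t))\ge2l$. Then $V\ge l$ on $[t-3\tau_0,t]$. By Lemma 5.4 and (9) we have $\lambda=1$ on $[t-\tau_0,t]$, so that $|\dot v/\Gamma+v-\alpha(x)|\le\theta$ on this interval. Variation of constants and (8) yield

$$|u(t)-\alpha(x(t))|\le2M_0e^{-\Gamma\tau_0}+L_\alpha/\Gamma+2\theta\le4\eta.$$

By (7), after time $6\tau_0$ the function $V$ decreases at rate at least $\eta$ whenever $V\ge2l$. Hence the solution never leaves $X$, and it stays in $\{V\le2l\}\subset B_\rho$ after time $6\tau_0+(l'+l)/\eta$. Since $|u|\le M_0+1$, this proves a) and b).

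For c) we take $\Theta(\lambda,x)=\alpha(x)$, a cube $Q\supset\alpha(X)$, and count the pacemaker signal as a further coordinate of $y$. Lemmas 5.3 and 5.4 are then not needed. In the proof of Lemma 5.5, Case 2 cannot occur, because a limit of pacemaker signals is not constant. The rest of the proof is unchanged. □

## 6 Real-Time Control of Linear Bodies

For a linear body

$$\dot x=Ax+Bu,\qquad y=Cx$$

one can ask for a single filter that works at all scales. We call such a body *exceptional* if $A$ is invertible, $CA^{-1}B=0$, and $A$ has an odd number of positive real eigenvalues, counted with algebraic multiplicity. The second condition says that all rest states look the same to the sensors.

**Theorem 6.1** *Let the linear body be controllable and observable. If it is exceptional, no fading memory filter steers any ball $B_R$ into a smaller ball $B_\rho$. Otherwise there exist a fading memory filter $F$, globally Lipschitz in the supremum norm, and constants $C_0,\nu>0$ such that for all $\delta\ge0$ every $\delta$-solution with past $\varphi$ satisfies*

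$$|x(t)|+|u(t)|\le C_0e^{-\nu t}\big(|x(0)|+\|\varphi\|\big)+C_0\delta.\tag{10}$$

**Remark 6.2** Consider the linearized pole on a cart, of which only the cart position is sensed. Its transfer function is a multiple of $(s^2-a^2)/(s^2(s^2-b^2))$ with $0<a<b$. This is a textbook violation of parity interlacing [23], so no stable linear controller balances it. But it is not exceptional. Hence a nonlinear fading memory filter balances it, without a clock and with a finite gain from noise to state.

**Proof of Theorem 6.1:** Let the body be exceptional. For any continuous $\kappa$ and any $\lambda\in[0,1]$, a zero of $Ax+B\kappa(\lambda Cx)$ satisfies $Cx=0$. So the only zero is $-A^{-1}B\kappa(0)$, for every $\lambda$. Whenever the degree of $-f_\kappa$ on a ball is defined, it is therefore $0$ or $\operatorname{sign}\det(-A)=-1$. Now Theorem 3.1 applies.

Let the body not be exceptional. We use the following fact from [24]: for a controllable and observable system, $A+BJC$ has simple nonzero eigenvalues for almost all matrices $J$.

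The polynomial $\det(-A-BJC)$ is affine in each entry of $J$, so it takes positive values unless it is constant. If it is constant, it is nonzero by the fact just quoted. Then $A$ is invertible, and differentiation at $J=0$ gives $CA^{-1}B=0$. Since the body is not exceptional, the constant $\det(-A)$ is positive.

In either case we can choose $J$ such that this determinant is positive and the eigenvalues are simple. After the feedback $Jy$, the Hautus test shows that the body is controllable from a generic combination of its inputs and observable from a generic combination of its outputs. Hence it suffices to treat a controllable and observable system

$$\dot x=Ax+bu,\qquad y=cx,\qquad\det(-A)>0,$$

with scalar $u$ and $y$, and with an additive disturbance of size $O(\delta)$ in the equation for $x$.

We first derive an ideal control law. Put $u=v$, where $\ddot v+2\dot v+v=\psi$. The state $\xi=(x,v,\dot v)$ obeys a controllable system $\dot\xi=\tilde A\xi+\tilde b\psi$ with $\det(-\tilde A)=\det(-A)$. Choose $\nu>0$ with $(2\nu)^{n+2}=\det(-\tilde A)$, and a row vector $k$ for which all eigenvalues of $\tilde A+\tilde bk$ equal $-2\nu$. For $\xi_*=-\tilde A^{-1}\tilde b=(-A^{-1}b,1,0)$ we have

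$$\det(-\tilde A)=\det(-\tilde A-\tilde bk)=\det(-\tilde A)\,(1-k\xi_*),\qquad\text{hence}\quad k\xi_*=0.\tag{11}$$

Thus the law $\psi=k\xi$ is insensitive to a shift along the line of rest states.

The tremor is now produced by a staircase $S_j$, where $j\ge2$. This is the odd continuous function that fixes the points $(1+1/j)^i$, $i\in\mathbb Z$, and that between two consecutive ones is first constant and then has slope $j$. It is $j$-Lipschitz, and $|S_j(v)-v|\le|v|/j$.

In this section a *segment* is a pair $\sigma=(x,v)$ on $[-1,0]$ such that $\dot v$ is Lipschitz and $\dot x=Ax+bS_j(v)$. We set $N(\sigma)=\|\xi\|+\operatorname{ess\,sup}|\ddot v|$.

**Lemma 6.3** *For every $\eta>0$ there are $j\ge1/\eta$ and $\Lambda$ such that all segments $\sigma,\sigma'$ satisfy*

$$|k\xi(0)-k\xi'(0)|\le\eta\big(N(\sigma)+N(\sigma')\big)+\Lambda\|y-y'\|.$$

The proof of Lemma 6.3 is in the Appendix. For $\varphi\in C[-1,0]$ define

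$$\Psi(\varphi)=\inf_\sigma\big\{k\xi_\sigma(0)+\eta N(\sigma)+\Lambda\|\varphi-y_\sigma\|\big\}.$$

Comparison with the zero segment shows that $\Psi$ is finite and $\Psi(0)=0$. It is $\Lambda$-Lipschitz, and Lemma 6.3 gives $|\Psi(y_\sigma)-k\xi_\sigma(0)|\le\eta N(\sigma)$. The filter is

$$\psi(t)=\Psi(y_t),\qquad v(t)=\int_0^\infty t'e^{-t'}\psi(t-t')\,dt',\qquad F(y_t)=S_j(v(t)).$$

It is globally Lipschitz and has fading memory.

For $t\ge1$ a solution differs on $[t-1,t]$ by $O(\delta)$ from the segment with the same $v$ and the same initial state. Hence for almost all $t\ge1$

$$|\psi-k\xi|+|\dot\xi-(\tilde A+\tilde bk)\xi|\le C_1\eta\sup_{[t-1,t]}\big(|\xi|+|\psi|\big)+C_2\delta,$$

where $C_1$ does not depend on $\eta$. Let $H(t)$ be the supremum of $e^{\nu t'}(|\xi(t')|+|\psi(t')|)$ over $0\le t'\le t$. Variation of constants gives

$$H(t)\le C_3H(1)+C_3\eta H(t)+C_4e^{\nu t}\delta,$$

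where $C_3$ does not depend on $\eta$. We choose $\eta=1/(2C_3)$ and move the middle term to the left. By Gronwall's inequality, $H(1)=O(|x(0)|+\|\varphi\|+\delta)$. This proves (10). □

## 7 Conclusions

We have examined whether fading memory suffices for an organism that acts on a body. In general it does not, and a single pendulum provides a counterexample. But for the bodies of Theorem 5.1 a) and Theorem 6.1 every failure of stabilization has the same cause, which is already visible in the states of rest. For all responsive, observable and stabilizable bodies this cause is removed by sensors that distinguish the rest states, or by one tonically firing neuron. Through Theorem 2.1 the positive results apply to every class of LSMs that satisfies the separation and approximation conditions of [1].

Theorem 4.1 also bears on the interpretation of experiments. A circuit that shows only fading memory when it is tested with prescribed stimuli may still support persistent memory in closed loop.

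Our theorems are existence results. The tolerated noise level is positive, but we give no useful estimate for it, or for the size of the LSMs. The tremor requires analog sensors of high resolution and bandwidth, and we do not claim that organisms use this particular code. Two questions remain open: what can be achieved when the sensors themselves emit spike trains of bounded rate, and what the exact criterion is when the manifold of rest states has nontrivial topology.

## References

[1] W. Maass, H. Markram, On the computational power of circuits of spiking neurons, J. Comput. System Sci. 69 (2004) 593–616.

[2] W. Maass, T. Natschläger, H. Markram, Real-time computing without stable states: A new framework for neural computation based on perturbations, Neural Computation 14 (2002) 2531–2560.

[3] S. Boyd, L. O. Chua, Fading memory and the problem of approximating nonlinear operators with Volterra series, IEEE Trans. Circuits Syst. 32 (1985) 1150–1161.

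[4] L. Grigoryeva, J.-P. Ortega, Echo state networks are universal, Neural Networks 108 (2018) 495–508.

[5] L. Gonon, J.-P. Ortega, Fading memory echo state networks are universal, Neural Networks 138 (2021) 10–13.

[6] W. Maass, P. Joshi, E. D. Sontag, Computational aspects of feedback in neural circuits, PLoS Comput. Biol. 3 (2007) e165.

[7] R. A. Brooks, Intelligence without representation, Artificial Intelligence 47 (1991) 139–159.

[8] L. Peshkin, N. Meuleau, L. P. Kaelbling, Learning policies with external memory, in: Proc. 16th International Conference on Machine Learning, 1999.

[9] D. C. Youla, J. J. Bongiorno, C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, Automatica 10 (1974) 159–173.

[10] A. N. Gündeş, H. Özbay, Strong stabilization of high order plants, Automatica 140 (2022) 110256.

[11] P. P. Khargonekar, K. Poolla, A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, IEEE Trans. Automat. Control 30 (1985) 1088–1096.

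[12] T. Hagiwara, M. Araki, On preservation of strong stabilizability under sampling, IEEE Trans. Automat. Control 33 (1988) 1080–1082.

[13] J.-M. Coron, On the stabilization of controllable and observable systems by an output feedback law, Math. Control Signals Systems 7 (1994) 187–216.

[14] I. Karafyllis, Global stabilization by means of discrete-delay output feedback, arXiv:0802.4156 (2008).

[15] M. A. Krasnosel'skii, P. P. Zabreiko, Geometrical Methods of Nonlinear Analysis, Springer, Berlin, 1984.

[16] R. W. Brockett, Asymptotic stability and feedback stabilization, in: Differential Geometric Control Theory, Birkhäuser, Boston, 1983, pp. 181–191.

[17] H. Nakajima, On analytical properties of delayed feedback control of chaos, Phys. Lett. A 232 (1997) 207–210.

[18] B. de Wolff, I. Schneider, Geometric invariance of determining and resonating centers: Odd- and any-number limitations of Pyragas control, arXiv:2103.09168 (2021).

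[19] S. Kakutani, A proof of Beboutov's theorem, J. Differential Equations 4 (1968) 194–201.

[20] A. Granas, J. Dugundji, Fixed Point Theory, Springer, New York, 2003.

[21] J. Kurzweil, On the inversion of Lyapunov's second theorem on stability of motion, Amer. Math. Soc. Transl. Ser. 2, 24 (1963) 19–77.

[22] E. J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[23] J. C. Doyle, B. A. Francis, A. R. Tannenbaum, Feedback Control Theory, Macmillan, New York, 1992.

[24] E. J. Davison, S. H. Wang, Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback, IEEE Trans. Automat. Control 18 (1973) 24–32.

[25] J. Milnor, Topology from the Differentiable Viewpoint, University Press of Virginia, Charlottesville, 1965.

## 8 Appendix

**Proof of Lemma 4.3:** Choose a finite $\varepsilon/4$-net in $P$. List all pairs that consist of a net point and a coordinate index as $(w_i,l_i)$, $i=1,\dots,N$. Let $\chi_i$ be a Lipschitz function with values in $[0,1]$ that is 1 within distance $\varepsilon/2$ of $w_i$ and 0 beyond distance $3\varepsilon/4$. Let $0<b_-\le|b^1|\le b_+$ on $X$.

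The code is a lacunary sum of Weierstrass type,

$$c=\sum_{i=1}^Nc_i,\qquad c_i(w)=\varepsilon_i\,\chi_i(w)\,\sin\big(2\pi N_iw^{l_i}/\gamma\big),$$

with $\varepsilon_1=\min(\varepsilon,1)/2$ and $\varepsilon_{i+1}=\varepsilon_ib_-/(32b_+)$. Thus $|c|\le\min(\varepsilon,1)$. The integers $N_i$ are chosen below. Since $|u|\le\|k\|+2$, the Lipschitz constant of $x(\cdot)$ is bounded independently of them.

Along a trajectory as in the lemma consider the function of time

$$\Pi=a(x)+b(x)\big(k(w)+c(w)e_1\big).$$

Let $\Pi_i$ be the same expression with $c$ replaced by $c_1+\dots+c_{i-1}$. The functions $\Pi_i$ and $b^1(x(\cdot))$ have a common Lipschitz constant $\Lambda_i$ that depends only on the given data and on $N_1,\dots,N_{i-1}$. We choose $N_i$ recursively so that $2\Lambda_i\tau/N_i\le b_-\varepsilon_i/8$.

For $|t'-t''|\le\tau/N_i$, the difference $\Pi(t')-\Pi(t'')$ then deviates from

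$$b^1(x(t'))\,\big(c_i(w(t'))-c_i(w(t''))\big)\tag{12}$$

by at most

$$2\Lambda_i\tau/N_i+2b_+\sum_{i'>i}\varepsilon_{i'}\le b_-\varepsilon_i/4.$$

Let $\hat\Pi(t')$ be the $r$-th backward difference quotient of $y^1$ at $t'$, with step $\Delta\le\tau/r$. It is a weighted average of the $r$-th derivative of $y^1$ over $[t'-r\Delta,t']$. By (2) this derivative is $\Pi+O(\delta)$, and the Lipschitz constant of $\Pi$ is by now fixed. So we can choose $\Delta$ and $\delta$ such that $|\hat\Pi-\Pi|\le b_-\varepsilon_N/8$ on $[t-\tau,t]$. Then $\hat\Pi(t')-\hat\Pi(t'')$ is within $b_-\varepsilon_i/2$ of (12).

Let $O_i$ be the maximum of $|\hat\Pi(t')-\hat\Pi(t'')|$ over all $t',t''\in[t-\tau,t]$ with $|t'-t''|\le\tau/N_i$. We define

$$q_i(y_t)=\Big[\frac{O_i}{b_-\varepsilon_i}-\frac12\Big].$$

This is a Lipschitz function of the restriction of $y$ to $[t-2\tau,t]$.

If $\chi_i(w)$ vanishes on $[t-\tau,t]$, then (12) vanishes and $q_i=0$. Hence $q_i>0$ implies $|w(t)-w_i|\le3\varepsilon/4+L\tau\le\varepsilon$. This proves i).

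For ii), choose $i$ such that $|w(t)-w_i|\le\varepsilon/4$ and such that $w^{l_i}$ has oscillation at least $\gamma$ on $[t-\tau,t]$. Then $\chi_i(w)=1$ on this interval. On some subinterval of length $\tau/N_i$ the oscillation of $w^{l_i}$ is at least $\gamma/N_i$, so $c_i(w)$ takes both values $\pm\varepsilon_i$ there. Thus $O_i\ge\frac32b_-\varepsilon_i$ and $q_i=1$. □

**Proof of Lemma 5.3:** For a continuous map $\beta:\mathbb R^n\to\mathbb R^m$, the zeros of $f+G\beta$ are exactly the zeros of $\beta-u_E$ on $E$. In particular $\alpha-u_E$ vanishes only at the origin.

In case b), $h$ is a homeomorphism of the compact set $E\cap X$ onto its image. By the Tietze Theorem there is a continuous $\kappa$ with $\kappa\circ h=\alpha$ on $E\cap X$. We take $\Theta=(1-\lambda)\,\kappa\circ h+\lambda\alpha$.

In case a) we identify $E$ with $\mathbb R^m$ so that the origins correspond. Choose concentric closed disks $D_0\subset D_1$ in $E$ around the origin, with $D_0\subset\{V<l\}$ and $E\cap X\subset D_1$. Then choose $\rho'<R'$ with $E\cap B_{\rho'}\subset\operatorname{int}D_0$ and $D_1\subset\operatorname{int}B_{R'}$. Let $\kappa$ be admissible for $(\rho',R')$.

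Whenever these degrees are defined,

$$\deg(f+G\beta,B_{R'})=\pm\deg(\beta-u_E,E\cap\operatorname{int}B_{R'}),\tag{13}$$

with a sign that does not depend on $\beta$. To see this, we may assume by approximation and Sard's Theorem that $\beta$ is smooth and that the zeros of $\beta-u_E$ are nondegenerate. At such a zero, the Jacobian determinant of

$$(x,u)\mapsto\big(f(x)+G(x)u,\ \beta(x)-u\big)$$

is $(-1)^m$ times that of $f+G\beta$. Its sign is also the local degree of the second component on the zero manifold of the first, if this manifold is oriented as a preimage. Summation over the zeros gives (13).

We have $\deg(-f-G\alpha,B_{R'})=1$, since the origin is globally asymptotically stable [15]. By (13), the maps $\kappa\circ h-u_E$ and $\alpha-u_E$ therefore have the same degree $\pm1$ on $D_0$. Neither has a zero in the shell $\Sigma=D_1\setminus\operatorname{int}D_0$.

By Hopf's Theorem [25], maps from $S^{m-1}$ to itself with the same degree are homotopic. (For $m=1$ one uses instead that a degree $\pm1$ determines the signs at both ends of an interval.) Hence there is a homotopy $H_\lambda:\Sigma\to\mathbb R^m\setminus\{0\}$ from $\kappa\circ h-u_E$ to $\alpha-u_E$.

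Set $\Theta=u_E+H_\lambda$ on $[0,1]\times(\Sigma\cap X)$. This agrees with the prescribed values for $\lambda=0$ and $\lambda=1$, so the Tietze Theorem provides a common extension to $[0,1]\times X$. In both cases we finally choose a cube $Q$ that contains the range of $\Theta$. □

**Proof of Lemma 6.3:** Assume that the inequality fails for all $j\ge1/\eta$ and all $\Lambda$.

First fix $j$. Divide a violating pair by $a=N(\sigma)+N(\sigma')$. This yields a pair of segments for the staircase $S(v)=S_j(av)/a$. This staircase depends periodically on $\log a$, so it ranges over a compact family. Let $\Lambda\to\infty$ and apply the Arzelà–Ascoli Theorem. We obtain such a staircase $S$ and two segments $\sigma_j,\sigma_j'$ for it with

$$N(\sigma_j)+N(\sigma_j')\le1,\qquad y_j=y_j',\qquad|k\xi_j(0)-k\xi_j'(0)|\ge\eta.$$

The difference $d_j=S(v_j)-S(v_j')$ of the two inputs produces zero output. Hence it satisfies $\mathsf p(d/dt)\,d_j=0$ in the sense of distributions, where $\mathsf p(s)=c\operatorname{adj}(sI-A)b$ is a nonzero polynomial. So $d_j$ lies in a fixed finite-dimensional space of smooth functions. Since $\|d_j\|\le2$, its derivative is bounded independently of $j$.

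Almost everywhere the derivative of $S(v_j)$ is $j\chi_j\dot v_j$, where $\chi_j=1$ if $v_j$ lies inside a rising piece of $S$, and $\chi_j=0$ otherwise. Indeed, both sides vanish at almost every time at which $v_j$ is $0$ or one of the countably many corner points. Therefore

$$\chi_j\dot v_j-\chi_j'\dot v_j'=O(1/j)\qquad\text{almost everywhere.}\tag{14}$$

Now let $j\to\infty$ along a subsequence for which $\xi_j$ and $\xi_j'$ converge uniformly. The limits $x,x'$ are trajectories with inputs $v,v'$ and the same output.

Suppose that $\dot v(t)\ne0$. The steps of $S$ in $[-1,1]$ have length at most $1/j$. So for large $j$ the function $v_j$ crosses a whole rising piece within any given neighborhood of $t$. At almost all of these times (14) forces $\chi_j'=1$ and $\dot v_j-\dot v_j'=O(1/j)$. Hence $\dot v(t)=\dot v'(t)$. By symmetry the same holds if $\dot v'(t)\ne0$. Thus $v-v'$ is a constant $a_0$.

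The function $x-x'+a_0A^{-1}b$ then solves the equation without input and has constant output. Its derivative solves the same equation and has zero output, so it vanishes by observability. Since $A$ is invertible, $x-x'=-a_0A^{-1}b$. Therefore $\xi-\xi'=a_0\xi_*$, and (11) gives $k\xi(0)=k\xi'(0)$. This contradicts the lower bound $\eta$. □
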